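\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\def\E{\mathrm{E}}
\def\T{\top}
\def\X{\mathcal{X}}
\def\Pol{\mathcal{P}}
\def\Ot{\widetilde{O}}
\def\rt{\tilde r}

\begin{document}

\title{\bf The Deficiency of Logistic Regression and Second-order Optimality of Bernstein Likelihood Estimation in a Two-sample Semiparametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression is first-order efficient in the two-sample density ratio model. Yet simulations indicate that a Bernstein polynomial fit of the baseline density improves the regression coefficients. We determine how many observations any estimator can save in this model. Over baselines with finitely many derivatives the saving is bounded. Over analytic baselines, approximable by polynomials at rate $R^{-k}$, it is $n^{1-\gamma+o(1)}$ in every covariate dimension. Here $\gamma=\log\rho/\log R$, and $\rho<R$ locates the nearest complex pole of the logistic curve. Polynomial maximum likelihood attains this saving, and for one covariate and $R>2$ so does its Bernstein version. We also construct an estimator that needs no knowledge of the smoothness, loses $o(1)$ observations at worst, and saves $n^{(1-\gamma)/2+o(1)}$. This halving of the exponent is proved to be unavoidable.
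\end{abstract}

\section{Introduction}

Estimating an odds ratio from case-control data does not require a model for the covariates. Suppose that $n_0$ controls and $n_1$ cases are drawn independently from densities $f_0$ and $f_1$ which satisfy
\begin{equation}\label{drm}
f_1(x)=f_0(x)\exp\{\alpha^\T\rt(x)\},\qquad \rt(x)=(1,x^\T)^\T,\quad \alpha=(\alpha_0,\beta^\T)^\T .
\end{equation}
Maximizing the likelihood over discrete baselines gives the ordinary logistic regression estimate of $\beta$ (Prentice and Pyke, 1979; Qin and Zhang, 1997). This estimate is semiparametrically efficient (Breslow, Robins and Wellner, 2000). A parametric baseline can reduce its asymptotic variance (Efron, 1975). A nonparametric smoothness assumption cannot, because it leaves the closed tangent space unchanged.

Guan (2021), extending Guan (2016), replaced the discrete baseline by a mixture of beta densities and obtained the maximum approximate Bernstein likelihood estimator (MABLE). In his simulations it had smaller mean squared error than logistic regression, increasingly so for larger slopes. His asymptotic statement about the coefficients is a squared-error bound of order $n^{-1}\log n$, which cannot separate the two estimators. This raises three questions. Does smoothness of the baseline carry information about the odds ratio? If so, does the MABLE extract it? Can it be used without harm when the baseline may be rough?

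We answer these questions in terms of the deficiency of Hodges and Lehmann (1970), the number of additional observations that logistic regression needs in order to match a competitor. The mechanism is the following. With $n=n_0+n_1$ and $\lambda_j=n_j/n$, the pooled covariates have density
$$g=f_0\,(\lambda_0+\lambda_1e^{\alpha^\T\rt}).$$
The second factor vanishes at the complex points where the log odds equal $\pm i\pi$. If $f_0$ extends analytically to these points, then $g$ must vanish there too. The pooled covariates then carry information about $\beta$, which logistic regression discards. We show that this information is worth about $n^{1-\gamma}$ observations, and that about $n^{(1-\gamma)/2}$ of them can be recovered without any risk.

The closest earlier results concern other problems. Reiss (1981) showed that the empirical distribution function has unbounded deficiency relative to smoothed versions, and Golubev and Levit (1996) developed the second-order minimax theory for analytic distributions. Golubev and H\"ardle (2000) and Dalalyan, Golubev and Tsybakov (2006) studied second-order efficiency in partial linear and shift models. There the second-order term is a positive cost of estimating the nuisance function; here it is negative. For the density ratio model, Zhang and Chen (2023) and Tian, Zhang and Tan (2023) give first-order efficiency comparisons with one dominant sample and with unlabeled data, respectively. Exponents of the form $1-\log\rho/\log R$ are familiar from stable analytic extrapolation (Demanet and Townsend, 2019). Seeking a gain on a submodel subject to a bound on the loss elsewhere follows Bickel (1984). We know of no earlier determination of the minimax deficiency of logistic regression over a nonparametric class of baselines.

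Section 2 defines the criterion and the estimators. Section 3 considers the simulation models of Guan (2021). The theorems are stated in Section 4, and their limitations are discussed in Section 5. All proofs are in the Appendix.

\section{Methodology}

\subsection{The Model and the Gain of an Estimator}

The covariate lies in a compact convex set $\X\subset\mathbb R^d$ of volume one; $\X=[0,1]$ if $d=1$. The proportions $\lambda_0,\lambda_1\in(0,1)$ are fixed. Write $f=f_0$ and $\theta=(\beta,f)$, so that $\alpha_0=-\log\int fe^{\beta^\T x}$. Let $\mathcal B\subset\mathbb R^d$ be compact and convex, let $\mathcal B_0$ be a compact subset of its interior, and put
$$\Theta=\{\theta:\ \beta\in\mathcal B_0,\ f\text{ is a density on }\X,\ f\ge 1/L\}.$$
We estimate the first slope $\tau=\beta_1$. A linear change of covariates covers any other linear combination of slopes.

Define the log odds, the case probability and the pooled density by
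$$\ell=\log(\lambda_1/\lambda_0)+\alpha^\T\rt,\qquad \eta=\frac{e^\ell}{1+e^\ell},\qquad g=fW,\quad W=\lambda_0+\lambda_1e^{\alpha^\T\rt}=\frac{\lambda_0}{1-\eta}.$$
With coordinates indexed by $0,\ldots,d$, let
$$I=\int\eta(1-\eta)\rt\rt^\T g,\qquad \sigma^2=[I^{-1}]_{11},\qquad s(x)=[I^{-1}\rt(x)]_1,\qquad u=f\eta s .$$
The function $-u/\sigma^2$ is the least favorable direction for the baseline. The \emph{gain} of an estimator $T$ is
$$G_n(T;\theta)=\frac{\sigma^2}{\E_\theta(T-\tau)^2}-n .$$
Let $\tilde\tau$ be the logistic regression estimator, with the slope vector restricted to $\mathcal B$.

\begin{lemma}\label{lem:logit}
Uniformly on $\Theta$, $\E(\tilde\tau-\tau)^2=\sigma^2/n+O(n^{-2})$. Equivalently, $G_n(\tilde\tau;\theta)=O(1)$.
\end{lemma}

Logistic regression therefore needs $n+G_n(T;\theta)+O(1)$ observations to match $T$. Up to a bounded term, the gain of $T$ is the deficiency of logistic regression relative to $T$.

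\subsection{Polynomial and Bernstein Likelihood Estimators}

Let $\Pol_k$ be the polynomials of total degree at most $k$, and let $E_k(f)=\min_{q\in\Pol_k}\|f-q\|_2$. For a positive sequence $a=(a_k)$ put
$$\|f\|_a=\sup_{k\ge0}E_k(f)/a_k,\qquad \Theta_a=\{\theta\in\Theta:\|f\|_a\le L\}.$$
We write $\|f\|_R$ and $\Theta_R$ when $a_k=R^{-k}$, $R>1$. On every chord of $\X$, a function with $\|f\|_R<\infty$ extends analytically to the open Bernstein ellipse of parameter $R$. This ellipse has its foci at the ends of the chord, and its semi-axes sum to $R$ times the half-length.

Let $[\ell_-,\ell_+]$ be the range of $\ell$ on $\X$. The Bernstein ellipse of this interval that passes through the pole $i\pi$ of the logistic function has parameter $\rho=\rho(\theta)>1$, where
\begin{equation}\label{rho}
\frac{\rho+\rho^{-1}}2=\frac{\sqrt{\ell_-^2+\pi^2}+\sqrt{\ell_+^2+\pi^2}}{\ell_+-\ell_-}.
\end{equation}
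We set $\rho=\infty$ if $\beta=0$.

The \emph{polynomial estimator} $(\hat\beta,\hat f)$ of degree $m$ maximizes the likelihood of (\ref{drm}) over $\beta\in\mathcal B$ and densities $f\in\Pol_m$. We write $\hat\tau_m=\hat\beta_1$. For $d=1$, the MABLE maximizes the same likelihood over the densities
$$f(x)=\sum_{j=0}^mp_j(m+1)\binom mjx^j(1-x)^{m-j},\qquad p_j\ge0,\quad\sum_j p_j=1 .$$

\subsection{An Estimator without a Model Degree}

Our second estimator uses the complex zeros of $g$ directly. Fix a dense sequence $x_1,x_2,\ldots$ in $\X$. The label $D$ is $1$ for a case and $0$ for a control, and Steps 1--3 do not use it.
\begin{itemize}
\item[] \emph{Step 1.} For each $k\le\log^2n$, compute the orthogonal series estimate $\hat g_k\in\Pol_k$ of the pooled density, using a basis orthonormal for Lebesgue measure on $\X$.
\item[] \emph{Step 2.} For all such $k$ and all $j,l\le\log n$, find the nonreal zeros $z$ of the polynomial $z\mapsto\hat g_k(x_j+z(x_l-x_j))$, unless it vanishes identically. Record $\pm\pi/\mathrm{Im}\,z$ as guesses for $\beta^\T(x_l-x_j)$.
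\item[] \emph{Step 3.} Any $d$ guesses for linearly independent differences $x_l-x_j$ determine a vector $\bar\beta$. Let $\mathcal C$ consist of $0$ and the first coordinates of all such $\bar\beta\in\mathcal B$.
\item[] \emph{Step 4.} For a fixed $0\le\delta<1$, set $\check\tau_\delta=\tilde\tau-\Phi(\tilde\tau)$, where
$$\Phi(t)=\frac{n^{\delta/2-1}}{|\mathcal C|\log^2n}\sum_{\bar\tau\in\mathcal C}\operatorname{arsinh}\{n(t-\bar\tau)\}.$$
\end{itemize}
The size of $\mathcal C$ is at most a power of $\log n$. The user chooses $\delta$ so that a loss of $n^\delta$ observations is tolerable. The main case is $\delta=0$.

\section{Examples}

The first simulation model of Guan (2021) has equal samples from $N(0,1)$ and $N(\mu,1)$, with working support $[-4,\mu+4]$. For the densities truncated to this interval, $\ell_\pm=\pm\mu(4+\mu/2)$. Formula (\ref{rho}) gives $\rho=y+\sqrt{1+y^2}$ with $y=\pi/\ell_+$. Thus $\rho\approx6.25$, $1.92$ and $1.36$ for $\mu=0.25$, $1$ and $2$.

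We show below that the relative reduction of variance at degree $m$ is of order $\rho^{-2m}$. It therefore decays more slowly for larger slopes, which agrees in direction with the reported simulations. We do not claim to reproduce their magnitudes, since the degrees used there are large relative to $\log n$.

The second model is exponential. Both truncated baselines are entire and have no zeros, and both have $\|f\|_a<\infty$ for $a_k=(k!)^{-\varsigma}$, $0<\varsigma<1/2$. They satisfy the assumptions of the next section when $L$ and $\mathcal B_0$ are large enough.

\section{Large Sample Properties}

Put $\langle\varphi,\psi\rangle=\int\varphi\psi\,W/f$, with norm $\|\cdot\|$, and let $\Pi$ be the corresponding orthogonal projection onto $\Pol_m$. Define
$$\varepsilon_m=\|u-\Pi u\|,\qquad B_m=\langle u-\Pi u,\ f-\Pi f\rangle .$$
The notation $\Ot(t)$ stands for $O(t\log^Cn)$ with some constant $C$.

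\begin{theorem}\label{thm:exp}
Fix $K>0$ and $1<\rho_-<\min(\rho_0,R)$, and put $\omega=\rho_-^{-m}+n^{-1/2}$. Then
$$\E(\hat\tau_m-\tau)^2=\frac{\sigma^2-\varepsilon_m^2}{n}+B_m^2+\Ot\Big(\frac{\omega^3}{n}+\frac{\omega}{n^{3/2}}\Big),$$
uniformly over $\theta\in\Theta_R$ with $\rho(\theta)\ge\rho_0$ and over degrees $m\le K\log n$ with $E_m(f)\le Kn^{-1/2}$.
\end{theorem}

\begin{proposition}\label{prop:bern}
Suppose in addition that $d=1$, $R>2$, $m\to\infty$ and $2^m\le n^{1/2-c}$ for some $c>0$. Then the MABLE and the polynomial estimator coincide with probability $1-O(n^{-10})$. In particular, Theorem \ref{thm:exp} holds for the MABLE.
\end{proposition}

To compare with all estimators, fix $\theta_*=(\beta_*,f_*)$ and write $\rho=\rho(\theta_*)$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The slope $\beta_*\ne0$ is interior to $\mathcal B_0$, $\min f_*>1/L$, and $\|f_*\|_a<L$.
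\item[(A2)] Either $a_k=R^{-k}$ with $R>\rho$, in which case $\gamma=\log\rho/\log R$, or $a_k=(k!)^{-\varsigma}$ with $\varsigma>0$, in which case $\gamma=0$.
\item[(A3)] On some chord joining a minimizer and a maximizer of $\ell_*$, the analytic extension of $f_*$ is nonzero at the point where $\ell_*=i\pi$.
\end{itemize}
Assumption (A3) excludes the accident that a zero of the baseline cancels the pole. Fix $0<\kappa<(1-\gamma)/2$, and let
$$U_n=\{\theta\in\Theta_a:\ |\beta-\beta_*|+\|f-f_*\|_2\le n^{-\kappa}\},\qquad \underline G_n(T)=\inf_{\theta\in U_n}G_n(T;\theta).$$
The \emph{local minimax deficiency} of logistic regression is $\mathcal D_n=\sup_T\underline G_n(T)$. The supremum is over all estimators, including those that depend on $\theta_*$. The estimators of Section 2 do not depend on $\theta_*$ or $\kappa$.

\begin{lemma}\label{lem:app}
Assume (A1)--(A3). For every $\rho_+>\rho$ there are $c,C>0$ such that
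$$c\rho_+^{-k}\le E_k(u_*)\le C\rho^{-k},\qquad k\ge0.$$
If $d=1$, one may take $\rho_+=\rho$. Moreover, for every fixed $K$, $E_k(u_\theta-u_*)=o\{E_k(u_*)\}$ uniformly in $\theta\in U_n$ and $k\le K\log n$.
\end{lemma}

\begin{theorem}\label{thm:main}
(i) Assume (A1)--(A3) with $a_k=R^{-k}$. Let $m=\lceil\log n/(2\log R)\rceil+m_0$, where $m_0$ is a sufficiently large constant depending only on the class. Then
$$n^{1-\gamma-o(1)}\le\underline G_n(\hat\tau_m)\le\mathcal D_n\le Cn^{1-\gamma}.$$
If $d=1$, both $\underline G_n(\hat\tau_m)$ and $\mathcal D_n$ are of exact order $n^{1-\gamma}$. If also $R>2$, then $\hat\tau_m$ may be taken to be the MABLE.

(ii) Assume (A1)--(A3) with $d=1$ and $a_k=(k!)^{-\varsigma}$. Let $m$ be the least degree with $na_m^2\le1$, and let $\hat\tau_m$ be the MABLE. Along any sequence of sample sizes for which $na_m^2\to0$ and $na_{m-1}^2\to\infty$,
$$\underline G_n(\hat\tau_m)\sim\mathcal D_n\sim\frac{n\,\varepsilon_m^2(\theta_*)}{\sigma^2(\theta_*)}\asymp n\rho^{-2m}=n^{1-o(1)} .$$

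(iii) Assume (A1) for the class $\Theta_R$ with $R<\rho$, or for the class obtained by replacing $\|\cdot\|_a$ by a $C^k$ norm. Let $U$ be defined like $U_n$ but with a fixed positive radius. Then $\sup_T\inf_{\theta\in U}G_n(T;\theta)=O(1)$.
\end{theorem}

\begin{rem}\rm
Consecutive values of $\log a_k^{-2}$ differ by $2\varsigma\log k$. The condition in (ii) therefore holds after deleting those $n$ with $|\log n-\log a_k^{-2}|\le\sqrt{\log k}$ for some $k$, a set of logarithmic density zero. Along the remaining sample sizes the MABLE is second-order minimax with the exact constant.
\end{rem}

The degree in Theorem \ref{thm:main} depends on the smoothness class. The last theorem gives the price of not trusting any such class.

\begin{theorem}\label{thm:safe}
(i) For every $0\le\delta<1$,
$$\inf_{\theta\in\Theta}\{G_n(\check\tau_\delta;\theta)-G_n(\tilde\tau;\theta)\}\ge-o(n^\delta).$$
For every class $\Theta_R$ and every $\theta_*$ satisfying (A1)--(A3) with $\delta<1-\gamma$, the same estimator has
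$$\underline G_n(\check\tau_\delta)\ge n^{(1-\gamma+\delta)/2-o(1)} .$$

(ii) For such $\Theta_R$, $\theta_*$ and $\delta$, let $T_n$ be any estimators with $G_n(T_n;\theta)\ge-Kn^\delta$ on
$$\mathcal N=\{\theta:\ |\beta-\beta_*|+\|f-f_*\|_{C^k}\le r\},$$
where $K$, $k$ and $r>0$ are fixed. Then $\underline G_n(T_n)\le n^{(1-\gamma+\delta)/2+o(1)}$.
\end{theorem}

\begin{rem}\rm
The class $\Theta$ imposes no smoothness. Thus the mean squared error of $\check\tau_0$ never exceeds that of logistic regression by more than $o(n^{-2})$, while it is smaller by at least $n^{-(3+\gamma)/2-o(1)}$ at every point covered by Theorem \ref{thm:main}(i). By (ii), no estimator can attain the full gain $n^{1-\gamma}$ while keeping its loss on $\mathcal N$ to a smaller power of $n$.
\end{rem}

\section{Concluding Remark}

The improvement reported by Guan (2021) has an asymptotic basis. It is a second-order effect, but it can be worth a number of observations close to $n$ on the logarithmic scale. Whether it occurs depends on whether the baseline is analytic beyond the pole of the logistic curve.

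Several questions are not settled here. We have not found the constant in Theorem \ref{thm:main}(i), or treated the boundary case $R=\rho$. For $R\le2$ or $d>1$ the gain is attained by the polynomial estimator, without sign constraints on its coefficients. We have not analyzed the change-point choice of degree, or nonlinear regressors in (\ref{drm}). Finally, $\check\tau_\delta$ is designed to attain an exponent, and its logarithmic factors are not tuned for small samples.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Preliminaries}

\paragraph{Moments.}
Let $P_n$ be the empirical measure of the pairs $(X_i,D_i)$, let $P=\E P_n$, and let $\nu=P_n-P$. Put
$$\Delta_0=I^{-1}\nu[(D-\eta)\rt],\qquad \xi=[\Delta_0]_1=\nu[(D-\eta)s].$$
We have $P[(D-\eta)\varphi(X)]=0$ for every bounded $\varphi$. Also $\int\eta(1-\eta)sg=[I^{-1}I]_{10}=0$, so $(D-\eta)s$ has mean zero in each of the two samples. Consequently, for $\varphi$ depending on $x$ only,
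\begin{equation}\label{mom}
\int u=0,\qquad \E\xi^2=\frac{\sigma^2}n,\qquad \E[\xi\,\nu(\varphi)]=0,\qquad \rt^\T\E[\xi\Delta_0]=\frac sn .
\end{equation}
By independence, for any bounded functions of $(x,D)$,
\begin{equation}\label{third}
|\E[\nu(\varphi_1)\nu(\varphi_2)\nu(\varphi_3)]|\le 8n^{-2}\|\varphi_1\|_\infty\|\varphi_2\|_\infty\|\varphi_3\|_\infty .
\end{equation}

\paragraph{Polynomials.}
We use the following classical facts (Trefethen, 2013; Wilhelmsen, 1974). A function bounded and analytic in the Bernstein ellipse of parameter $r$ is uniformly approximated on the interval by polynomials of degree $k$ with error $O(r^{-k})$. A polynomial of degree $k$ is bounded on that ellipse by $r^k$ times its maximum modulus on the interval. On a convex body, $\|\nabla q\|_\infty\le Ck^2\|q\|_\infty$ for $q\in\Pol_k$.

By the last inequality, $|q|\ge\|q\|_\infty/2$ on a set of volume at least $c(k+1)^{-2d}$. Hence $\|q\|_{C^j}\le C(k+1)^{d+2j}\|q\|_2$. If $S_k$ is the Lebesgue projection onto $\Pol_k$, then
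\begin{equation}\label{nik}
\|\varphi-S_k\varphi\|_{C^j}\le C\sum_{l\ge k}(l+1)^{d+2j}E_l(\varphi).
\end{equation}
The same bound holds for any projection whose weight is bounded above and below, such as $\Pi$. If $\|\varphi\|_R<\infty$, the series $S_0\varphi+\sum_l(S_{l+1}-S_l)\varphi$ converges uniformly on all chord ellipses of any fixed parameter less than $R$. The analytic extension therefore exists and depends continuously on the chord.

Suppose that $\varphi=\sum\varphi_l$ and $\psi=\sum\psi_l$, where $\varphi_l,\psi_l\in\Pol_l$, $\|\varphi_l\|_2\le AR^{-l}$, $\|\psi_l\|_\infty\le A'r^{-l}$ and $1<r\ne R$. Summing the products $\varphi_j\psi_l$ with $j+l>k$ gives
\begin{equation}\label{prod}
E_k(\varphi\psi)\le CAA'\min(R,r)^{-k}.
\end{equation}
Call $\varphi$ \emph{regular} if it equals $f$ times a polynomial in $(\eta,x)$ of bounded degree and with bounded coefficients. Approximate the powers of the logistic function on $[\ell_-,\ell_+]$, and apply (\ref{prod}) and (\ref{nik}) with a parameter slightly larger than $\rho_-$. In the setting of Theorem \ref{thm:exp}, every regular $\varphi$ then satisfies
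\begin{equation}\label{reg}
\|\varphi-\Pi\varphi\|_{C^j}\le C\rho_-^{-m}.
\end{equation}
A factorial class is contained in $\Theta_R$ for every $R$, after enlarging $L$. For such a class, $R$ below denotes any fixed number greater than $\max(\rho,2)$.

\subsection{Proof of Lemma \ref{lem:logit}}
\begin{proof}
The estimate $\tilde\alpha$ is bounded, because its slope lies in $\mathcal B$ and its intercept solves $P_n\tilde\eta=\lambda_1$. Outside an event of exponentially small probability, $P_n\rt\rt^\T$ is uniformly positive definite, and the normalized logistic log likelihood is strongly concave on bounded sets. There $|\tilde\alpha-\alpha|\le C|\Delta_0|$, so $\tilde\alpha-\alpha=O(n^{-1/2})$ in every $L^q$. In particular, the score equation holds outside an event of probability smaller than any power of $1/n$.

For any increment $\Delta$, Taylor's formula gives
\begin{equation}\label{taylor}
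P_n[(D-\eta_{\alpha+\Delta})\rt]=I\{\Delta_0-\Delta+Q(\Delta)\}+O\{|\Delta|^3+|\Delta|^2V_n\},
\end{equation}
where $V_n$ is a finite sum of terms $|\nu(\varphi)|$ with bounded $\varphi$, and
$$Q(\Delta)=-I^{-1}\Big\{\nu[\eta(1-\eta)\rt\rt^\T]\Delta+\tfrac12P[\eta(1-\eta)(1-2\eta)\rt(\rt^\T\Delta)^2]\Big\}.$$
With $Q_1=[Q(\Delta_0)]_1$, we obtain, in every $L^q$,
\begin{equation}\label{logit}
\tilde\tau-\tau=\xi+Q_1+O(n^{-3/2}),\qquad Q_1=O(n^{-1}).
\end{equation}
By (\ref{third}), $\E(\xi Q_1)=O(n^{-2})$. Squaring (\ref{logit}) proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:app}}
\begin{proof}
For $z=(w+w^{-1})/2$ with $|w|>1$, the Chebyshev expansions of the first and second kinds on $[-1,1]$ are
\begin{equation}\label{cheb}
\frac1{z-x}=\frac{2}{w-w^{-1}}\Big\{1+2\sum_{k\ge1}w^{-k}\mathsf T_k(x)\Big\}=2\sum_{k\ge0}w^{-k-1}\mathsf U_k(x).
\end{equation}
After its principal parts at $\pm i\pi$ are subtracted, the logistic function is analytic in an ellipse of parameter greater than $\rho$. The first expansion shows that $\eta_*$ is uniformly approximable at rate $\rho^{-k}$. The upper bound now follows from (\ref{prod}).

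For the lower bound take the chord in (A3), rescaled to $[-1,1]$, and let $\zeta$ be the point where $\ell_*=i\pi$. A real affine function vanishes at the nonreal point $\zeta$ only if it vanishes on the whole chord. For $d=1$ this shows that $s_*(\zeta)\ne0$. For $d>1$, an arbitrarily small move of the chord makes $s_*(\zeta)\ne0$ and keeps $f_*(\zeta)\ne0$.

On the chord, $u_*$ thus has simple poles at $\zeta$ and $\bar\zeta$. Their ellipse parameter $\rho_1$ is arbitrarily close to $\rho$, and equals $\rho$ if $d=1$. There is no other singularity in a slightly larger ellipse. By (\ref{cheb}), the coefficient of $\mathsf U_k$ in $u_*$ is $\mathrm{Re}(Aw^{-k})+o(\rho_1^{-k})$, where $A\ne0$, $|w|=\rho_1$, and $w$ is not real. Of any two consecutive coefficients with large index, one therefore has modulus at least $c\rho_1^{-k}$. The $\mathsf U_k$ are orthogonal for the weight $\sqrt{1-x^2}\le1$, so the best $L^2$ error on the chord is at least $c\rho_1^{-k}$. This settles $d=1$.

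For $d>1$, the best uniform error on $\X$ is at least $c\rho_1^{-k}$. Splitting (\ref{nik}) at $l=2k$ gives, for large $k$,
$$c\rho_1^{-k}\le Ck^{d+1}E_k(u_*)+Ck^d\rho^{-2k}.$$
It suffices to take $\rho_1<\min(\rho_+,\rho^2)$. Small $k$ are covered by monotonicity of $E_k$.

For the last assertion fix $R'\in(\rho,R)$. On $U_n$,
\begin{equation}\label{close}
E_k(f-f_*)\le\min(n^{-\kappa},CR^{-k})\le Cn^{-\kappa'}R'^{-k}
\end{equation}
for some $0<\kappa'\le\kappa$. Also $\alpha-\alpha_*$ and $I-I_*$ are $O(n^{-\kappa})$. Write $\eta-\eta_*$ as the integral of $\eta(1-\eta)\rt^\T(\alpha-\alpha_*)$ along the segment from $\alpha_*$ to $\alpha$. For each $1<\rho_-<\rho$, this shows that $\eta s-\eta_*s_*$ has uniform polynomial approximation error $O(n^{-\kappa}\rho_-^{-k})$. Apply (\ref{prod}) to
$$u_\theta-u_*=(f-f_*)\eta s+f_*(\eta s-\eta_*s_*).$$
We get $E_k(u_\theta-u_*)\le Cn^{-\kappa'}\rho_-^{-k}$, where $\kappa'$ does not depend on $\rho_-$. The ratio to $E_k(u_*)$ is at most $Cn^{-\kappa'}(\rho_+/\rho_-)^{K\log n}$. It tends to zero when $\rho_-$ and $\rho_+$ are close enough to $\rho$.
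\end{proof}

Since $R'$ is arbitrary, (\ref{close}) also shows that $f\to f_*$ uniformly over $U_n$, both in every $C^j$ and on chord ellipses of any fixed parameter less than $R$.

\subsection{Proof of Theorem \ref{thm:exp}}
\begin{proof}
For random quantities, bounds written with $\Ot$ hold outside an event of probability $O(n^{-10})$. Put $h=\hat f-f$ and $\Delta=\hat\alpha-\alpha$.

\emph{Step 1: a preliminary rate.}
For $l\ge m$ we have $E_l(f)\le\min(Kn^{-1/2},LR^{-l})$. By (\ref{nik}), both $f-S_mf$ and $f-\Pi f$ are uniformly $\Ot(n^{-1/2})$. Thus $S_mf$ is a density. The inequality $\log(1+y)\ge y-y^2$ for small $y$, together with Hoeffding's inequality, shows that the log likelihood ratio of $(\beta,S_mf)$ to the truth is at least $-\Ot(1)$.

Densities in $\Pol_m$ are bounded by $C(m+1)^{2d}$. The pairs of densities in the polynomial model therefore have a uniform $n^{-2}$-net whose cardinality has logarithm $\Ot(1)$. For a pair $(q_0,q_1)$ in the net, put $H^2=\sum_j\lambda_j\int(\sqrt{q_j}-\sqrt{f_j})^2$. Then
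$$\E\prod_{i=1}^n\Big\{\frac{q_{D_i}(X_i)+n^{-2}}{f_{D_i}(X_i)}\Big\}^{1/2}\le\exp(1-nH^2/2).$$
By Markov's inequality and a union bound, every log likelihood ratio in the model is at most $-nH^2+\Ot(1)$, with $H$ taken at the neighboring net point. At the maximizer, $H^2=\Ot(n^{-1})$.

Both fitted densities thus have $L^2$ error $\Ot(n^{-1/2})$. Comparing norms of the polynomial $\hat f-S_mf$, and then taking the ratio of the fitted densities, gives
\begin{equation}\label{rate}
\|h\|_\infty+|\Delta|=\Ot(n^{-1/2}).
\end{equation}
In particular, $\hat f>0$ and $\hat\beta$ is interior to $\mathcal B$.

\emph{Step 2: the likelihood equations.}
The log likelihood divided by $n$, extended to unnormalized $f$, is
$$P_n(\log f+D\beta^\T x)-\lambda_0\log\int f-\lambda_1\log\int fe^{\beta^\T x}.$$
Define the linear functional $M(\varphi)=P_n(\varphi/\hat f)-\int\varphi\hat W$, which satisfies $|M(\varphi)|\le C\|\varphi\|_\infty$. Differentiation in $f$ and $\beta$, and the identity $P_nD=\lambda_1$, yield
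\begin{equation}\label{score}
M(q)=0\quad(q\in\Pol_m),\qquad P_n[(D-\hat\eta)\rt]=-M(\hat f\hat\eta\rt).
\end{equation}

Say that a random function has \emph{size} $t$ if it is a linear combination of $\Ot(1)$ deterministic functions bounded by one, with coefficients $\Ot(t)$. Sizes multiply under products. By Hoeffding's inequality, $\nu(\varphi)=\Ot(tn^{-1/2})$ when $\varphi$ has size $t$. Let $(\psi_j)$ be a basis of $\Pol_m$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Expanding $\hat f-\Pi f$ in this basis shows that $h$ has size $n^{-1/2}$.

Put $\chi=h+f\eta\rt^\T\Delta$. Since $1/\hat f=1/f-h/f^2+\Ot(n^{-1})$ and $\hat W=W+W\eta\rt^\T\Delta+\Ot(n^{-1})$, every $\varphi$ of size $t$ satisfies
\begin{equation}\label{M}
M(\varphi)=\nu(\varphi/f)-\langle\varphi,\chi\rangle+\Ot(t/n)=\Ot(tn^{-1/2}).
\end{equation}
For regular deterministic $\varphi$, (\ref{reg}) and (\ref{score}) improve this to
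\begin{equation}\label{Mreg}
M(\varphi)=M(\varphi-\Pi\varphi)=\Ot(\omega n^{-1/2}).
\end{equation}

Now $\hat f\hat\eta$ equals $f\eta+h\eta+f\eta(1-\eta)\rt^\T\Delta$, plus a function of size $n^{-1}$, plus a uniform remainder $\Ot(n^{-3/2})$. Since $\omega\ge n^{-1/2}$,
$$M(\hat f\hat\eta\rt)=M(f\eta\rt)+M(h\eta\rt)+\Ot(\omega/n)=\Ot(\omega n^{-1/2}).$$
Insert this and (\ref{taylor}) into (\ref{score}). We first get $\Delta=\Delta_0+\Ot(\omega n^{-1/2})$, and then
\begin{equation}\label{first}
\hat\tau_m-\tau=\xi+Q_1+M(u)+M(h\eta s)+\Ot(\omega/n).
\end{equation}

\emph{Step 3: the two new terms.}
Let $e=u-\Pi u$ and $w=\langle e,f\eta\rt\rangle$. By orthogonality and (\ref{reg}), $w=O(\omega^2)$. Also $\langle e,h\rangle=-\langle e,f\rangle=-B_m$, and $B_m=O(\omega n^{-1/2})$. Hence (\ref{M}) gives
$$M(u)=M(e)=V+\Ot(\omega/n+\omega^3n^{-1/2}),\qquad V=\nu(e/f)+B_m-w^\T\Delta_0 .$$

The term $M(h\eta s)$ is $\Ot(n^{-1})$, and we must show that it is nearly uncorrelated with $\xi$. Put
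$$Y=\sum_j\nu(\psi_j/f)\psi_j-(f-\Pi f),$$
which has size $n^{-1/2}$. Equation (\ref{M}) with $\varphi=\psi_j$ gives $\langle\psi_j,\chi\rangle=\nu(\psi_j/f)+\Ot(n^{-1})$. Moreover,
$$\chi-\Pi\chi=-(f-\Pi f)+\{f\eta\rt-\Pi(f\eta\rt)\}^\T\Delta .$$
So $\chi-Y$ has size $\omega n^{-1/2}$. Applying (\ref{Mreg}) to $f\eta^2s\rt$, and then (\ref{M}), we find
$$M(h\eta s)=M(Y\eta s)+\Ot(\omega/n)=Q_2+\Ot(\omega/n),\qquad Q_2=\nu(Y\eta s/f)-\langle Y\eta s,Y\rangle .$$
The variable $Q_2$ is a polynomial of degree two in variables $\nu(\varphi)$, where each $\varphi$ is deterministic and depends on $x$ only. Its constant and linear parts are orthogonal to $\xi$ by (\ref{mom}). Its quadratic part has $\Ot(1)$ terms. Thus $\E(\xi Q_2)=\Ot(n^{-2})$ by (\ref{third}).

\emph{Step 4: the risk.}
We have shown that
$$\hat\tau_m-\tau=\xi+V+Q_1+Q_2+\Ot(\omega/n+\omega^3n^{-1/2}),$$
with $V=\Ot(\omega n^{-1/2})$ and $Q_1+Q_2=\Ot(n^{-1})$. The left side and the four explicit terms are always bounded by a power of $\log n$, so the exceptional event is negligible. Therefore
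$$\E(\hat\tau_m-\tau)^2=\E(\xi+V)^2+\Ot(\omega^3/n+\omega n^{-3/2}).$$
By (\ref{mom}), $\E(\xi V)=-\langle e,u\rangle/n=-\varepsilon_m^2/n$. The means of $e/f$ in the two samples are $\langle e,f(1-\eta)\rangle/\lambda_0$ and $\langle e,f\eta\rangle/\lambda_1$, and both are $O(\omega^2)$. Hence $\E V^2=B_m^2+\varepsilon_m^2/n+O(\omega^3/n)$, and the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bern}}
\begin{proof}
The orthonormal Legendre polynomial of degree $k$ on $[0,1]$ is
$$L_k(x)=\sqrt{2k+1}\sum_{j=0}^k(-1)^{k-j}\binom kj^2x^j(1-x)^{k-j}.$$
Raising the degree replaces Bernstein coefficients by convex combinations of them. For $m\ge k$, the coefficients of $L_k$ in the basis $\binom mjx^j(1-x)^{m-j}$ are thus at most $\sqrt{2k+1}\,2^k$ in modulus. By (\ref{rate}), for fixed $J$ the coefficients of $\hat f-S_Jf$ are bounded by
$$\Ot(2^mn^{-1/2})+C\sum_{k>J}\sqrt{2k+1}\,(2/R)^k .$$
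The $j$th coefficient of $x^k$ is $\binom jk/\binom mk$. So the $j$th coefficient of $S_Jf$ is $(S_Jf)(j/m)+O(1/m)$.

Choose $J$ so large that the series term above and $\|f-S_Jf\|_\infty$ are both less than $1/(4L)$. Then all Bernstein coefficients of $\hat f$ are positive for large $n$. Every maximizer over the polynomial model lies in the Bernstein model, and the two sets of maximizers coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Step 1: attainment.}
In (i), $\rho^m\asymp n^{\gamma/2}$. In (ii), $m\asymp\log n/\log\log n$. By Lemma \ref{lem:app} and the uniform convergence of the weights $W/f$, we have $\varepsilon_m(\theta)\sim\varepsilon_m(\theta_*)\asymp E_m(u_*)$ uniformly on $U_n$.

Take $\rho_-$ close to $\rho$. Since $\gamma<1$, Lemma \ref{lem:app} shows that the remainder in Theorem \ref{thm:exp} is $o(\varepsilon_m^2/n)$. Also $nB_m^2\le Cna_m^2\varepsilon_m^2$. This is at most $\varepsilon_m^2/2$ in (i) when $m_0$ is large, and is $o(\varepsilon_m^2)$ in (ii). Thus
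$$G_n(\hat\tau_m;\theta)=\frac{n}{\sigma^2}\{\varepsilon_m^2-nB_m^2+o(\varepsilon_m^2)\},$$
which gives the stated lower bounds for the gain. Proposition \ref{prop:bern} transfers them to the MABLE.

\emph{Step 2: an information inequality.}
Consider a smooth curve $\theta_t$, $|t|\le t_n$, with
\begin{equation}\label{ode}
\dot\beta=\nabla s/\sigma^2,\qquad \dot f=-(u-e)/\sigma^2,\qquad \int e=0,
\end{equation}
where all quantities are evaluated at $\theta_t$. Then $\dot\tau=1$. The score of one observation is $\sigma^{-2}\{(D-\eta)s+e/f\}$ plus a constant depending on its sample. Scores are centered, so the full score satisfies
\begin{equation}\label{St}
\mathcal S_t=n\sigma^{-2}\{\xi+\nu(e/f)\},\qquad \sigma^2\E_t\mathcal S_t^2\le n+n\|e\|^2/\sigma^2,
\end{equation}
where the inequality uses (\ref{mom}).

We apply a weighted van Trees argument (Gill and Levit, 1995) with the prior density $p(t)=t_n^{-1}\cos^2\{\pi t/(2t_n)\}$, whose information is $\pi^2/t_n^2$. We may assume that $T$ has finite risk. For fixed $n$ the likelihood ratios and scores along the curve are bounded, so integration by parts gives
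$$1=\int\E_t[(T-\tau_t)(\mathcal S_t+p'/p)]\,p\,dt .$$
By the Cauchy--Schwarz inequality,
$$1\le\int\frac{\E_t(T-\tau_t)^2}{\sigma_t^2}\,p\,dt\ \int\sigma_t^2\{\E_t\mathcal S_t^2+(p'/p)^2\}\,p\,dt .$$
Together with (\ref{St}), this yields
\begin{equation}\label{vt}
\inf_tG_n(T;\theta_t)\le\sup_t\frac{n\|e\|^2}{\sigma_t^2}+\frac{\pi^2\sup_t\sigma_t^2}{t_n^2}.
\end{equation}

\emph{Step 3: a curve inside the class.}
Let $\Pi_*$ be the projection at $\theta_*$, and put
$$v_\theta=\Pi_*u_\theta-\int\Pi_*u_\theta,\qquad e_\theta=u_\theta-v_\theta .$$
Since $\int u_\theta=0$, the constant $-\int\Pi_*u_\theta$ is the inner product at $\theta_*$ of $u_\theta-\Pi_*u_\theta$ with the regular function $f_*/W_*$. It is therefore $o(\varepsilon_m)$. By Lemma \ref{lem:app} and (\ref{reg}), uniformly on $U_n$,
\begin{equation}\label{e}
\|e_\theta\|\sim\varepsilon_m(\theta_*),\qquad \|e_\theta\|_{C^j}\le C\rho_-^{-m}\quad\text{for each }1<\rho_-<\rho .
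\end{equation}

With this choice, (\ref{ode}) is a smooth differential equation in the finite-dimensional space $\mathbb R^d\times(f_*+\{q\in\Pol_m:\int q=0\})$. Start it at $\theta_*$. As long as the solution remains in $U_n$, both $|\dot\beta|$ and $\|v_\theta\|_\infty$ are bounded. Moreover, $E_k(v_\theta)=0$ for $k\ge m$, while $E_k(v_\theta)\le E_k(u_\theta)+\|e_\theta\|_2\le C\rho^{-k}$ for $k<m$. Hence
$$\|v_\theta\|_a\le C\max_{k<m}\rho^{-k}/a_k\le C\rho^{-m}/a_{m-1}.$$
Put $t_n=c\rho^ma_{m-1}$ with $c$ small. Then $t_n=n^{-(1-\gamma)/2+o(1)}=o(n^{-\kappa})$. By the strict inequalities in (A1), the solution exists and stays in $U_n$ for $|t|\le t_n$. Now (\ref{vt}) gives
$$\mathcal D_n\le\{1+o(1)\}\frac{n\varepsilon_m^2(\theta_*)}{\sigma^2(\theta_*)}+\frac{C\rho^{-2m}}{a_{m-1}^2}.$$
In (i) both terms are $O(n^{1-\gamma})$. In (ii) the second term is $o(n\rho^{-2m})$, while the first is of order $n\rho^{-2m}$. This proves (i) and (ii).

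\emph{Step 4: the exact least favorable curve.}
Hold $g$ fixed, solve $\dot\alpha^\T\rt=s/\sigma^2$, and put $f_t=g/W_{\alpha_t}$. The derivative of $\int\eta g$ is $\sigma^{-2}\int\eta(1-\eta)sg=0$, so both densities stay normalized. This curve satisfies (\ref{ode}) with $e=0$. Started at $\theta_*$, it has
$$f_t-f_*=f_*\,(W_*-W_{\alpha_t})(1-\eta_t)/\lambda_0 .$$
The factor $W_*-W_{\alpha_t}$ is entire and is $O(|t|)$ on complex compact sets. Thus $f_t-f_*$ is $O(|t|)$ in $C^k$ when $f_*\in C^k$. If $R<\rho$, it is also $O(|t|)$ in $\|\cdot\|_R$, by two applications of (\ref{prod}). In either case the curve stays in $U$ on a fixed interval, and (\ref{vt}) bounds the gain by a constant. Lemma \ref{lem:logit} gives the bound from below, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:safe}}
\begin{proof}
\emph{Step 1: conditional bias.}
Let $\mathcal Z$ be generated by the unordered pooled sample, and list its points in lexicographic order. Given $\mathcal Z$, the labels have probability proportional to $\prod_j\eta_j^{D_j}(1-\eta_j)^{1-D_j}$ on $\{\sum_j D_j=n_1\}$.

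Put $A=D(1-\eta)$ and $A'=(1-D)\eta$. Exchanging two labels gives the Mantel--Haenszel type identity $\E(A_jA'_l\mid\mathcal Z)=\E(A_lA'_j\mid\mathcal Z)$. Multiply by $s(X_j)$ and sum over $j$ and $l$:
$$\E\{P_n(As)P_nA'-P_n(A's)P_nA\mid\mathcal Z\}=0 .$$
Here $A-A'=D-\eta$, $PA=PA'=I_{00}$, and $P(As)=P(A's)=0$. Therefore
$$I_{00}\,\E(\xi\mid\mathcal Z)=\E\{\nu(A's)\nu(A)-\nu(As)\nu(A')\mid\mathcal Z\}.$$
With (\ref{logit}), this shows that $\E(\tilde\tau-\tau\mid\mathcal Z)=O(n^{-1})$ in $L^2$, uniformly on $\Theta$.

\emph{Step 2: the loss.}
The function $\Phi$ is increasing and $\mathcal Z$-measurable, and $|\Phi(\tilde\tau)|\le Cn^{\delta/2-1}/\log n$. Let $\tilde\tau'$ be a conditionally independent copy of $\tilde\tau$ given $\mathcal Z$. By Step 1,
\begin{align}
\E(\tilde\tau-\tau)^2-\E(\check\tau_\delta-\tau)^2
&=2\E[(\tilde\tau-\tau)\Phi(\tilde\tau)]-\E\Phi^2(\tilde\tau)\notag\\
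&=\E[(\tilde\tau-\tilde\tau')\{\Phi(\tilde\tau)-\Phi(\tilde\tau')\}]+o(n^{\delta-2}).\label{cov}
\end{align}
The last integrand is nonnegative. Together with Lemma \ref{lem:logit}, this proves the first assertion of (i).

\emph{Step 3: the gain.}
Fix $\rho_+\in(\rho,R)$ such that $\gamma_+=\log\rho_+/\log R<1-\delta$. Choose $d$ chords with ends in the dense sequence and linearly independent directions, close to the chord in (A3). We can arrange that on each of them the point $\zeta$ where $\ell_*=i\pi$ has ellipse parameter less than $\rho_+$, and that $f_*(\zeta)\ne0$. For large $n$ these chords are used by the estimator.

Let $k=\lceil\log n/(2\log R)\rceil$. By (\ref{prod}), $\|g\|_R\le C$. Hoeffding's inequality gives $\|\hat g_k-S_kg\|_\infty=\Ot(n^{-1/2})$. On each chord ellipse of parameter $\rho_+$, the growth bound for polynomials then yields
$$|\hat g_k-g|\le\Ot(\rho_+^kn^{-1/2})+C\sum_{l\ge k}(l+1)^d(\rho_+/R)^l=\Ot(n^{-(1-\gamma_+)/2}).$$
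For $\theta\in U_n$, the function $g=fW$ has a simple zero at the corresponding point $\zeta(\theta)$, and $|g(z)|\ge c|z-\zeta(\theta)|$ in a disc of fixed radius. By Rouch\'e's theorem, $\hat g_k$ has a zero within $\Ot(n^{-(1-\gamma_+)/2})$ of $\zeta(\theta)$.

In the parametrization $x_j+z(x_l-x_j)$, we have $\mathrm{Im}\,\zeta(\theta)=\pi/\{\beta^\T(x_l-x_j)\}$. Put $h_n=n^{-(1-\gamma_+)/2}\log^Cn$ with $C$ large. With probability tending to one uniformly on $U_n$, some member of $\mathcal C$ is then within $h_n$ of $\tau$.

On this event, $\Phi'\ge n^{\delta/2-1}/(h_n\log^{C'}n)$ throughout $[\tau-h_n,\tau+h_n]$. Both $\tilde\tau$ and $\tilde\tau'$ lie in that interval with probability tending to one. By Step 1 and (\ref{logit}), $\E(\tilde\tau-\tilde\tau')^2\sim2\sigma^2/n$ and $\E(\tilde\tau-\tilde\tau')^4=O(n^{-2})$. Restricting to these events therefore removes only $o(n^{-1})$ from the second moment. So (\ref{cov}) is at least
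$$n^{-2+(1-\gamma_++\delta)/2}\log^{-C''}n-o(n^{\delta-2}).$$
The first term dominates. Letting $\rho_+\downarrow\rho$ completes the proof of (i).

\emph{Step 4: a small loss forces a small bias.}
We may shrink $r$ so that $\mathcal N\subset\Theta$. Let $b(\theta)=\E_\theta T_n-\tau$, and let $\mathcal N'$ be the neighborhood of radius $r/2$. The exact least favorable curve through any point of $\mathcal N'$ stays in $\mathcal N$ for $|t|\le t_0$, with a fixed $t_0>0$. Its information is $n/\sigma_t^2$.

We use the differential inequality method of Hodges and Lehmann (1951). Along the curve, the Cram\'er--Rao inequality and the hypothesis give
$$b^2+(1+\dot b)^2\frac{\sigma_t^2}n\le\frac{\sigma_t^2}{n-Kn^\delta}.$$
Hence $y=nb$ satisfies $2\sigma_t^2\dot y\le Cn^\delta-y^2$. If $y(0)<-C_1n^{\delta/2}$ with $C_1$ large, then $\dot y\le-cy^2$ for $t\ge0$, and $y$ diverges before time $t_0$. If $y(0)>C_1n^{\delta/2}$, the same happens backward in time. Since $y$ is finite,
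\begin{equation}\label{bias}
\sup_{\mathcal N'}|b|\le C_1n^{\delta/2-1}.
\end{equation}

\emph{Step 5: the bound on the gain.}
Take the curve in $U_n$ from Step 3 of the proof of Theorem \ref{thm:main}(i). It has $t_n\asymp n^{-(1-\gamma)/2}$, and it converges to $\theta_*$ in the norm defining $\mathcal N$. By (\ref{bias}) and the mean value theorem, it contains a point $\theta=(\beta,f)$ at which $|\dot b|\le Cn^{\delta/2-1}/t_n$. We work at this point, with $e=e_\theta$.

Fix $1<\rho_-<\rho$ and put $F(y)=b(\beta,\ f+yn^{-1/2}\rho_-^me)$. By (\ref{e}), the perturbed parameter lies in $\mathcal N'$ for $-1\le y\le1$. Thus $|F|\le C_1n^{\delta/2-1}$ on this interval.

The likelihood ratio of the perturbed parameter to $\theta$ is a product of $n$ independent factors. Each factor is rational in $y$ and has mean one, and it equals $1+O(n^{-1/2})$ for complex $|y|\le3$. The product therefore has bounded second moment. It follows that $F$ extends to a bounded analytic function on that disc.

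The Taylor polynomial $q$ of $F$ of degree $\lceil2\log n\rceil$ is within $O(n^{-2})$ of $F$ on $[-1,1]$. Bernstein's inequality $|q'(0)|\le(\deg q)\max_{[-1,1]}|q|$ gives $|F'(0)|\le Cn^{\delta/2-1}\log n$. In other words,
$$|\E[(T_n-\tau)\,n\nu(e/f)]|\le Cn^{\delta/2-1}\,n^{1/2}\rho_-^{-m}\log n .$$
Since $1+\dot b=\E[(T_n-\tau)\mathcal S_t]$, equation (\ref{St}) yields
$$\frac n{\sigma^2}\E[(T_n-\tau)\xi]\ge1-\vartheta_n,\qquad \vartheta_n=Cn^{\delta/2-1}\big(t_n^{-1}+n^{1/2}\rho_-^{-m}\log n\big)\to0 .$$
By the Cauchy--Schwarz inequality, $\E(T_n-\tau)^2\ge(1-\vartheta_n)^2\sigma^2/n$. Hence $\underline G_n(T_n)\le Cn\vartheta_n$. Letting $\rho_-\uparrow\rho$ proves (ii).
\end{proof}

\section*{References}
\begingroup
\parindent0pt\parskip4pt\small

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.

Breslow, N. E., Robins, J. M. and Wellner, J. A. (2000). On the semi-parametric efficiency of logistic regression under case-control sampling. \emph{Bernoulli} 6, 447--455.

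Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70, 892--898.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.} 9, 160--175.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. \emph{Math. Methods Statist.} 5, 357--368.

Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. \emph{J. Nonparametr. Stat.} 28, 250--271.

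Guan, Z. (2021). Maximum approximate Bernstein likelihood estimation of densities in a two-sample semiparametric model. arXiv:2103.00648.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika} 84, 609--618.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.

Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

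Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM, Philadelphia.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. \emph{J. Approx. Theory} 11, 216--220.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

\endgroup
\end{document}
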